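# Order One Half Is the Sharp Threshold for Deterministic Lévy Score Transport with Isotropic Stable Noise on the Multidimensional Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy score turns a Lévy–Fokker–Planck equation into a continuity equation. Score-based particle methods rest on the premise that the associated ODE carries the initial density to the later ones by a deterministic map. We study this premise on the torus of dimension $d\ge2$. For isotropic $\alpha$-stable noise without drift, the map exists for every initial density of finite entropy if and only if $\alpha\ge1/2$. The existence result allows smooth drift and smooth mean-field interaction, and for $\alpha>1/2$ it holds for every initial density. It also covers constant nondegenerate diffusion combined with any Lévy measure whose large jumps are integrable. For $\alpha<1/2$ and no drift, we construct positive Hölder densities, uniformly close to any given smooth positive density, whose probability flow is spontaneously stochastic. The velocity is Hölder continuous, and smooth at positive times, yet almost every particle splits into a continuum of trajectories. Every measurable selection of trajectories then produces a singular law, and no consistent sequence of deterministic transport maps converges in measure.

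## 1. Introduction

A diffusion has the same one-time laws as an ODE whose velocity contains the score $\nabla\log p_t$. This probability flow underlies deterministic samplers in generative modeling [22] and score-based solvers for Fokker–Planck equations [5].

Huang, Liu and Zhou [15] extended the method to jump processes. By spreading each jump along the segment joining its endpoints, they wrote the Lévy–Fokker–Planck equation as
$$\partial_tp+\nabla\cdot(Vp)=0,\qquad V=b+\frac{J[p_t]}{p_t}.\tag{1.1}$$
Here $J$ is a nonlocal linear operator, and the jump part of $-J[p]/p$ is, up to the compensator, their *Lévy score*. Their algorithm draws particles from $p_0$ and moves them by a learned version of
$$\dot X_t=V(t,X_t).\tag{1.2}$$
Its error is measured against the exact flow map of (1.2).

The analysis in [15] assumes a nondegenerate Brownian component and regular densities bounded away from zero, so that the flow map is classical. The construction itself makes sense for pure jump noise and rough data. It therefore raises a basic question: *when does the Lévy score actually replace a jump process by a deterministic transport map?*

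Smoothing by the noise does not settle this. For isotropic stable noise of any index, $V$ is smooth for $t>0$, but its Lipschitz constant need not be integrable at $t=0$. We show that the answer changes at $\alpha=1/2$. This lies strictly below $\alpha=1$, where the noise and the transport term have the same order.

**Contributions**

1. Theorem 3.1 gives a unique, almost everywhere invertible transport map on $\mathbb T^d$, $d\ge2$, for smooth drift and interaction. The noise is either isotropic with a smooth elliptic exponent of order $\alpha\ge1/2$, or a constant nondegenerate diffusion with integrable large jumps. The initial density may be unbounded and may vanish on open sets. Only at $\alpha=1/2$ do we require finite entropy.

2. Theorem 3.2 shows that the threshold is sharp. For each such isotropic noise of order $\alpha<1/2$, without drift or interaction, there are positive densities in $C^\beta$, for any $0<\beta<1/2-\alpha$, with no transport map. The only way to reproduce $p_t$ with solutions of (1.2) is to choose a trajectory at random from an atomless law, at almost every starting point.

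3. Corollary 3.3 gives the numerical consequence. Consistent deterministic approximations converge in measure in the first case. In the second case they have no subsequence converging in measure, although they converge in law.

**Related works:**

**Lévy score flows.** The flux in (1.1) appears in [15, 16]. Its stable special case is the fractional score of [24], and it is used for sampling in [18]. The Lévy bridge flows of [21] allow all $0<\alpha<2$, under a well-posedness assumption and on time intervals that exclude the endpoints. We know of no earlier result identifying when these flows define a map from time zero for rough data.

**Probability flows of diffusions.** Transport by the heat flow goes back to Kim and Milman [17]. Liu and Zuazua [19] continue backward trajectories to time zero by a finite-length argument, which we use in Section 2.3. Cont [9] constructs regular Lagrangian flows under time-integrated bounds on the score. He also gives a one-dimensional example with no regular Lagrangian flow from time zero. In that example the quantile map is still a transport map in our sense.

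**Rough vector fields.** The theory of [2, 12] requires time-integrable Sobolev or BV bounds on the velocity, which are not available here. Our uniqueness proof borrows the comparison of two trajectories from [10], anisotropic distances from [6], and the selection of good times from Pliss [20]. Non-uniqueness and spontaneous stochasticity are known for designed or random velocity fields [1, 4, 8, 11, 13]. In Theorem 3.2 only the initial density is free: the whole velocity field is then fixed by a linear dissipative equation with constant coefficients. The resonant delay behind our construction is related to the turning-point example of Champagnat and Jabin [7, Section 3] for Newton's equation.

Two remarks explain the exponent and the scope.

- Heuristically, a change of clock turns (1.2) into $(t,x)'=(p,J)$ when $b=0$. A displacement creates a delay through $\nabla p$, and a delay creates a displacement through $\partial_tJ$. For $\alpha\le1/2$ these coefficients can have sizes $t^{-1/\alpha}$ and $1$. Their geometric mean exceeds the scale-invariant rate $1/t$ exactly when $\alpha<1/2$.
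- As in the analysis of [15], we work on the torus. We do not treat singular interaction kernels or state-dependent noise. Theorem 3.2 lies outside the hypotheses of the error estimates in [15] and does not contradict them.

Section 2 defines the probability flow. Section 3 states and proves the results. Section 4 gives examples, and Section 5 concludes.

## 2. Probability Flow from an Arbitrary Density

### 2.1. The equation and the Lévy score

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and fix $T>0$. Consider
$$d\Xi_t=\big(b_0(t,\Xi_t)+K*p_t(\Xi_t)\big)\,dt+dZ_t,\qquad p_t=\mathrm{Law}(\Xi_t),\tag{2.1}$$
where $p_0$ is a probability density. The Lévy process $Z$ satisfies $\mathbb Ee^{-i\xi\cdot Z_t}=e^{-t\psi(\xi)}$, with
$$\psi(\xi)=\tfrac12\xi\cdot\Sigma\xi+\int\big(1-e^{-ir\cdot\xi}-ir\cdot\xi\,1_{|r|<1}\big)\,\nu(dr).$$

**Assumption 1.** We have $d\ge2$, the fields $b_0$ and $K$ are smooth, and one of the following holds.

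**(A)** $Z$ is rotation invariant and $\psi$ is smooth away from the origin. For some $\alpha\in(0,2)$,
$$\psi(\xi)\ge c|\xi|^\alpha,\qquad|\nabla^n\psi(\xi)|\le C_n|\xi|^{\alpha-n}\qquad(|\xi|\ge1/2,\ n\ge0).$$

**(B)** $\Sigma$ is positive definite and $\int_{|r|\ge1}|r|\,\nu(dr)<\infty$. In this case we put $\alpha=2$.

Equation (2.1) is well posed because its coefficients are Lipschitz. With $b=b_0+K*p_t$, its law solves
$$\partial_tp+\nabla\cdot(bp)+\psi(D)p=0.\tag{2.2}$$
Testing (2.2) repeatedly against smooth functions shows that $b$ is smooth on $[0,T]\times\mathbb T^d$. We now regard $b$ as given. The propagator $S_{s,t}$ of the linear equation (2.2) is a contraction on $L^1$, is bounded on $L^\infty$, and preserves smoothness.

The flux of [15] is
$$J[f](x)=-\tfrac12\Sigma\nabla f(x)+\int\!\!\int_0^1r\,\big(f(x-\theta r)-1_{|r|<1}f(x)\big)\,d\theta\,\nu(dr).\tag{2.3}$$
It satisfies $\nabla\cdot J[f]=\psi(D)f$, which gives (1.1). Under (A), the integral is the limit of its truncations to $|r|\le R$. By rotation invariance, the Fourier multiplier of each truncation is parallel to $\xi$ and vanishes at $\xi=0$. Hence
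$$J[f]=-\nabla(-\Delta)^{-1}\psi(D)f\qquad\text{under (A)}.\tag{2.4}$$
We write $J(t,x)=J[p_t](x)$.

### 2.2. Smoothing

We say that a family $A(t)$, smooth in $t$, has *order $m$* in the following cases. Under (A), it consists of pseudodifferential operators of class $S^m_{1,0}$. Under (B), $m$ is a nonnegative integer and $A(t):W^{n+m,1}\to W^{n,1}$ is bounded for every $n\ge0$. Thus $J[\cdot]$ has order $\alpha-1$.

Put $D_t=\partial_t+b\cdot\nabla$. Equation (2.2) gives
$$D_t(Ap)=\big(\partial_tA+[b\cdot\nabla,A]-A\psi(D)-A\,(\nabla\cdot b)\big)p.\tag{2.5}$$
The commutator has order $m$ under (A) and $m+1$ under (B). So $D_t$ raises the order by $\alpha$, even when $\alpha<1$.

**Lemma 2.1.** *Under Assumption 1, $p$ is smooth and positive on $(0,T]\times\mathbb T^d$, and $p_t\to p_0$ in $L^1$. For every family $A$ of order $m>0$,*
$$\lim_{t\downarrow0}t^{m/\alpha}\|A(t)p_t\|_1=0.\tag{2.6}$$

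Estimates of this kind are familiar for transport–diffusion equations; see [14]. We give a proof in Section 3.3.

### 2.3. The canonical process and transport maps

For $s,t>0$, the ODE (1.2) has a smooth flow $\Phi_{s,t}$ carrying $p_s$ to $p_t$. Draw $X_T$ from $p_T$ and set $X_t=\Phi_{T,t}(X_T)$.

Apply (2.6) to $J$ with $\max(0,\alpha-1)<m<\alpha$. This gives
$$\mathbb E\int_0^T|\dot X_t|\,dt\le T\|b\|_\infty+\int_0^T\|J(t)\|_1\,dt<\infty.$$
Therefore $X_0=\lim_{t\downarrow0}X_t$ exists almost surely and has law $p_0$. We call $X$ the *canonical process*. Any continuous process that solves (1.2) on $(0,T]$ and has law $p_t$ at one positive time $t$ has the same path law as $X$.

**Definition 2.2.** A *transport map* is a Borel family of continuous paths $X^*_\cdot(x)$ such that $(X_t^*)_\#p_0=p_t$ for all $t$ and, for $p_0$-almost every $x$, the path starts at $x$ and solves (1.2) on $(0,T]$.

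A transport map exists exactly when $X_T$ is almost surely a function of $X_0$. We then call the flow *deterministic*. In that case the map is unique up to a $p_0$-null set, and $X_T^*$ is the almost everywhere inverse of the backward sampler $X_T\mapsto X_0$.

Both main proofs use the clock $s(t)=\int_0^tdu/p(u,X_u)$. When $b=0$, the curve $z=(t,x)$ solves
$$t'=p(t,x),\qquad x'=J(t,x),\tag{2.7}$$
where the prime denotes $d/ds$. Since $X_t$ has density $p_t$, every Borel function $F\ge0$ satisfies
$$\mathbb E\int_0^{s(\tau)}F(z(s))\,ds=\int_0^\tau\!\!\int_{\mathbb T^d}F\,dx\,dt.\tag{2.8}$$
In particular, the clock is almost surely finite.

## 3. The Threshold: Statements and Analysis

### 3.1. Existence and non-existence of the transport map

**Theorem 3.1.** *Let Assumption 1 hold and let $p_0$ be a probability density. Suppose that $\alpha>1/2$, or that $\alpha=1/2$ and $\int p_0\log p_0<\infty$. Then the probability flow is deterministic.*

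**Theorem 3.2.** *Let Assumption 1(A) hold with $\alpha<1/2$ and $b_0=K=0$. Let $0<\beta<1/2-\alpha$. Every $C^\beta$ neighborhood of a smooth positive density contains a positive density $p_0$ with the following properties.*

1. *$V$ is Hölder continuous on $[0,T]\times\mathbb T^d$ and smooth for $t>0$.*
2. *For every $t\in(0,T]$, the conditional law of $X_t$ given $X_0$ is almost surely atomless.*
3. *Every Borel selection of one solution of (1.2) from each starting point carries $p_0$ to a measure singular to Lebesgue measure, at every $t\in(0,T]$.*

Consequently, under (A) and without drift or interaction, **every initial density of finite entropy has a transport map if and only if $\alpha\ge1/2$.**

### 3.2. Consequence for particle methods

Let $Y_t^n=\Phi^n_t(X_0)$, where each $\Phi^n$ is a deterministic Borel family of absolutely continuous paths with $\Phi^n_0(x)=x$. We call the sequence *consistent* if:

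- the law of $Y^n_T$ converges weakly to $p_T$;
- $\int_{t_0}^T|\dot Y^n_t-V(t,Y^n_t)|\,dt\to0$ in probability for each $t_0>0$;
- $\lim_{t\downarrow0}\limsup_n\mathbb E\,\mathrm{dist}(Y_t^n,Y_0^n)=0$.

Such sequences always exist. For instance, hold the particles still until time $1/n$ and then apply the exact flow. Consistency follows from $\|p_{1/n}-p_0\|_1\to0$.

**Corollary 3.3.** *Under Assumption 1, every consistent sequence satisfies $(Y_0^n,Y_T^n)\to(X_0,X_T)$ in law. In the setting of Theorem 3.1, $\Phi_T^n\to X_T^*$ in $p_0$-measure. For the densities of Theorem 3.2, no subsequence of $\Phi_T^n$ converges in measure.*

*Proof.* Gronwall's inequality on $[t,T]$ gives $\mathrm{dist}(Y_t^n,\Phi_{T,t}(Y_T^n))\to0$ in probability for $t>0$. Hence $(Y_t^n,Y_T^n)\to(X_t,X_T)$ in law. The third condition allows us to let $t\downarrow0$.

It follows that
$$\mathbb E\,\mathrm{dist}(Y_T^n,F(X_0))\to\mathbb E\,\mathrm{dist}(X_T,F(X_0))$$
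whenever $F$ is constant on the cubes of a grid. Approximation in $p_0$-measure extends this to every Borel $F$. Thus a subsequence of $\Phi^n_T$ converges in measure to $F$ if and only if $X_T=F(X_0)$ almost surely. ∎

### 3.3. Proof of Lemma 2.1

Let $\Delta_k$, $k\ge0$, be the Littlewood–Paley projections. We claim that, for every $N$,
$$\|\Delta_kp_t\|_1\le C_N(1+2^{k\alpha}t)^{-N}\|p_0\|_1.\tag{3.1}$$
By linearity and density, it suffices to consider smooth, possibly signed, data.

**(Step 1.) Decay of one block.** For large $k$, let $\phi_k$ be the kernel of a slightly wider annular projection, so that $\Delta_kf=\phi_k*\Delta_kf$. Then
$$\|e^{-t\psi(D)}\phi_k\|_1\le Ce^{-c2^{k\alpha}t}.$$
Under (A) this follows by rescaling the symbol, which also gives $\||x|\nabla e^{-t\psi(D)}\phi_k\|_{L^1(\mathbb R^d)}\le C$. Under (B) it follows from the Gaussian factor of the semigroup.

Let $y_t$ solve $\dot y_t=b(t,y_t)$, and put $w_t=(e^{-(t-s)\psi(D)}\phi_k)(\cdot-y_t)$. This function solves (2.2) with error $\nabla\cdot((b-b(t,y_t))w_t)$. The $L^1$ norm of the error is at most $C$ under (A), and at most $C2^k$ under (B).

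Take $h=A_02^{-k\alpha}$. Duhamel's formula gives, uniformly in $s$ and $y_s$,
$$\|S_{s,s+h}\phi_k(\cdot-y_s)\|_1\le Ce^{-cA_0}+o(1)\qquad(k\to\infty).$$
Fix $A_0$ large and integrate against $\Delta_kf(y_s)$. For all large $k$ we obtain
$$\|S_{s,s+h}\Delta_kf\|_1\le\tfrac12\|\Delta_kf\|_1.$$

**(Step 2.) Coupling of the blocks.** The function $\Delta_kp$ solves (2.2) with source
$$R_k=\nabla\cdot(b\Delta_kp)-\Delta_k\nabla\cdot(bp).$$
The operator $p\mapsto R_k$ is bounded on $L^1$ uniformly in $k$, because $b$ is Lipschitz. When it acts on $\Delta_lp$ with $|l-k|>3$, only frequencies of $b$ above $c2^{\max(k,l)}$ contribute. Hence, for every $N'$,
$$\|R_k\|_1\le C_{N'}\sum_l2^{-N'|k-l|}\|\Delta_lp\|_1.$$

Iterating Step 1 gives
$$\|\Delta_kp_t\|_1\le Ce^{-c2^{k\alpha}t}\|p_0\|_1+C\int_0^te^{-c2^{k\alpha}(t-s)}\|R_k(s)\|_1\,ds.$$
For bounded $k$, this follows directly from the $L^1$ contraction. The function $F(t)=\sup_k(1+2^{k\alpha}t)^N\|\Delta_kp_t\|_1$ therefore satisfies $F(t)\le C\|p_0\|_1+C\int_0^tF$. Gronwall's inequality proves (3.1).

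**(Step 3.) Conclusions.** Estimate (3.1) and the equation give smoothness for $t>0$. Summing $\|A\Delta_kp_t\|_1\le C2^{km}\|\Delta_kp_t\|_1$ gives
$$t^{m/\alpha}\|Ap_t\|_1\le C\|p_0\|_1.$$
The left side tends to zero for smooth data, and hence for all data. The same density argument gives $p_t\to p_0$ in $L^1$.

Under (A), suppose that $p(t,x)=0$ for some $t>0$. At this minimum, (2.2) gives $\int p(t,x-r)\,\nu(dr)=0$. The support of $\nu$ contains a sphere, and sums of vectors on a sphere fill $\mathbb R^d$. Iteration gives $p_t\equiv0$, a contradiction.

Under (B), condition on the jump part of $Z$ and subtract it from $\Xi$. What remains is a nondegenerate diffusion with uniformly bounded drift. Its transition density has a Gaussian lower bound [3], which gives positivity. ∎

### 3.4. Proof of Theorem 3.1

We first give a criterion for a general continuity equation. The constructions of Section 2.3 apply to it without change.

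**Proposition 3.4.** *Let $q>0$ and $I$ be $C^1$ on $(0,T]\times\mathbb T^d$, with $\partial_tq+\nabla\cdot I=0$ and $I\in L^1$. Suppose that $q_t$ converges in $L^1$ to a probability density as $t\downarrow0$. Fix $\kappa\ge1/2$. For $R\ge1$ put $L(t)=Rt^\kappa$ and*
$$G_R(t,x)=\sup_{W(t,x)}\Big(t|\partial_tq|+L(t)|\nabla q|+t|\nabla I|+\frac{t^2}{L(t)}|\partial_tI|\Big),$$
*where the derivatives are evaluated in $W(t,x)=[t/2,3t/2]\times\overline B(x,L(t))$. If*
$$\inf_R\ \limsup_{t\downarrow0}\|G_R(t,\cdot)\|_1=0,\tag{3.2}$$
*then the flow of $I/q$ is deterministic.*

*Proof.* Let $X,\tilde X$ be copies of the canonical process that are conditionally independent given a common $X_0$. Lift them to $\mathbb R^d$ with the same starting point. Parametrize each by its own clock, obtaining solutions $z=(t,x)$ and $\tilde z=(\tilde t,\tilde x)$ of $z'=(q,I)(z)$.

Fix $\varepsilon>0$. Choose $R$ and $t_*\le T/2$ such that $G=G_R$ satisfies $\|G(t)\|_1\le\varepsilon$ for $t\le t_*$.

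**(Step 1.) The trajectories are close at a small time.** For small $\tau$, set
$$\mathcal E=\int_0^{s(\tau)}\Big(\frac{2G(\tau,x)}{\tau}+\frac{|I(t,x)-I(\tau,x)|}{L(\tau)}+\frac{|q(t,x)-q(\tau,x)|}{\tau}\Big)\,ds,$$
and define $\tilde{\mathcal E}$ likewise. We have
$$\int_0^\tau\|I_t-I_\tau\|_1\,dt\le\int_0^\tau t\|\partial_tI\|_1\,dt\le\varepsilon\int_0^\tau\frac{L(t)}t\,dt\le2\varepsilon L(\tau).$$
By (2.8) and the convergence of $q_t$, it follows that $\mathbb E\mathcal E\le5\varepsilon$ for small $\tau$.

Let $S$ be the first parameter at which either trajectory reaches time $\tau$. Compare both velocities with the field frozen at time $\tau$. As long as $s\le S$ and $|x-\tilde x|\le L(\tau)$, this gives
$$\frac{|x-\tilde x|}{L(\tau)}+\frac{|t-\tilde t|}{\tau}\le\mathcal E+\tilde{\mathcal E}.$$
By continuity and Markov's inequality, the left side is at most $1/4$ at $s=S$ with probability at least $1-40\varepsilon$.

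**(Step 2.) Close trajectories contract.** Put
$$\mathcal D(s)=\frac{|x-\tilde x|}{L(t)}+\frac{|t-\tilde t|}{t}.$$
While $\mathcal D\le1/2$, the segment from $z$ to $\tilde z$ lies in $W(z)$. Therefore
$$|x'-\tilde x'|\le\frac{GL}{t}\,\mathcal D,\qquad|t'-\tilde t'|\le G\,\mathcal D.$$
Differentiating the denominators and using $\kappa\ge1/2$, we obtain
$$\mathcal D'\le\Big(\frac{2G}{q}-\frac12\Big)\frac{t'}{t}\,\mathcal D.\tag{3.3}$$

**(Step 3.) Good starting times.** Call $\tau$ *good for $X$* if
$$\int_\tau^t\frac Gq(u,X_u)\,\frac{du}{u}\le\frac18\log\frac t\tau\qquad\text{for all }t\in[\tau,t_*].$$
Note that $\mathbb E(G/q)(u,X_u)=\|G(u)\|_1\le\varepsilon$. Apply the one-sided Hardy–Littlewood maximal inequality in the variable $\log u$. The bad times in $[e^{-2N}t_*,t_*]$ have expected logarithmic measure at most $16N\varepsilon$. Hence some deterministic $\tau_N\in[e^{-2N}t_*,e^{-N}t_*]$ is bad with probability at most $16\varepsilon$.

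With probability at least $1-72\varepsilon$, the conclusion of Step 1 holds at $\tau_N$, and $\tau_N$ is good for both trajectories. Take as $z$ the one that reaches $\tau_N$ first. Then (3.3) gives
$$\mathcal D\le\tfrac14(\tau_N/t)^{1/4}\qquad\text{until }t=t_*.$$

With probability at least $1-72\varepsilon$, this happens for infinitely many $N$. Continuity of the paths then gives $X_{t_*}=\tilde X_{t_*}$, so $X_T=\tilde X_T$. Since $\varepsilon$ is arbitrary, the conditional law of $X_T$ given $X_0$ is almost surely a point mass. ∎

*Proof of Theorem 3.1.* Let $\Psi_t$ be the flow of $b$ from time zero, and put
$$q=(\det\nabla\Psi_t)\,p\circ\Psi_t,\qquad I=(\det\nabla\Psi_t)(\nabla\Psi_t)^{-1}J\circ\Psi_t.$$
Then $\Psi_t^{-1}(X_t)$ is the canonical process of $(q,I)$. We verify (3.2) with $\kappa=1/\alpha$. Write $\ell=t^{1/\alpha}$.

In these coordinates $\partial_t$ corresponds to $D_t$. By (2.5), the functions
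$$\partial_tq,\qquad\nabla q,\qquad\nabla I,\qquad\partial_tI$$
have the form $(Ap_t)\circ\Psi_t$, with respective orders $m=\alpha,\ 1,\ \alpha,\ 2\alpha-1$. Their weights in $G_R$ are $\ell^m$ multiplied by $1,\ R,\ 1,\ R^{-1}$, respectively. Applying $\partial_t^k\nabla^n$ increases the order by $k\alpha+n$.

Let $F$ be any of these four functions. Sobolev embedding on the rescaled box gives
$$\int\sup_{W(t,x)}|F|\,dx\le C_d\sum_{k\le1,\ n\le d}\frac1t\int_{t/2}^{3t/2}t^kL(t)^n\|\partial_u^k\nabla^nF(u)\|_1\,du.$$
After multiplication by $\ell^m$, every term with $m+k\alpha+n>0$ tends to zero by (2.6). If $\alpha>1/2$, these are all the terms.

If $\alpha=1/2$, one term remains. It is $C_d/R$ times an average of $\|\partial_tI\|_1$. Operators of order zero are Calderón–Zygmund operators, so they map $L\log L(\mathbb T^d)$ into $L^1$ [23]. Moreover, $p_t$ is bounded in $L\log L$, since $S_{0,t}$ is bounded on both $L^1$ and $L^\infty$. Thus $\limsup_{t\downarrow0}\|G_R(t)\|_1\le C/R$, with $C$ independent of $R$. Proposition 3.4 applies in both cases. ∎

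### 3.5. Proof of Theorem 3.2

We add a sequence of wave packets to the initial density. Shortly before a packet dissipates, its crests become tangent to the flux. This resonance amplifies small delays. Infinitely many such amplifications accumulate at time zero.

**(Step 1.) Construction of the density.** Fix $\gamma\in(\beta,1/2-\alpha)$. Choose $\delta$ with $1/\delta\in\mathbb N$ and
$$10\delta\le\min\{\alpha,\ \gamma,\ 1/2-\alpha-\gamma\}.$$
Put $M=\delta^{-2}$. Take $\lambda_0$ large and set $\lambda_k=\lambda_{k-1}^{1/\delta}$. At stage $k\ge1$, omitting the index $k$, define
$$\epsilon=\lambda^{-\delta}=\lambda_{k-1}^{-1},\qquad a=\lambda^{-\gamma},\qquad\mu=a\lambda^{1/2},$$
$$\tau=\epsilon\lambda^{-\alpha},\qquad\sigma=\epsilon^{-1}\lambda^{-\alpha},\qquad\rho=\epsilon^{-2}\lambda^{-\alpha}.$$
Here $a$ is the amplitude, $\tau$ is the spacing of the resonances, $\sigma$ is a time by which the waves have dissipated, and $\rho$ is the packet size. These choices give
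$$a\le\epsilon^{10},\quad\rho\le\epsilon^8,\quad\sigma=\epsilon\rho,\quad\rho^2\le\epsilon^5\tau,\quad\mu\tau\ge\epsilon^{-9},\quad\sigma_{k+1}\le\lambda_k^{-9}.\tag{3.4}$$
Every positive power of $\epsilon_k$ decays faster than any power of $1/k$.

For a function $f$, write $P_f=e^{-t\psi(D)}f$ and $J_f=J[P_f]$. We measure the turning of the flux by
$$\mathcal W_f=\big(J_f^1\,\partial_tJ_f^2-J_f^2\,\partial_tJ_f^1\big)\big|_{t=0}.$$
Choose a positive integer $l$ with $\psi(le_2)\ne\psi(e_1)$, and let $g=\cos x_1+\cos lx_2$. By (2.4), $\mathcal W_g$ is a nonzero multiple of $\sin x_1\sin lx_2$.

Start with a positive trigonometric polynomial density $f_0$, close in $C^\beta$ to the given density. Suppose that $f_{k-1}$ has been defined, and write $\bar P=P_{f_{k-1}}$ and $\bar J=J_{f_{k-1}}$. Partition the torus into congruent cubes $Q$ with side in $[\rho,2\rho]$. Let $Q^{(i)}$ be the set of points of $Q$ at distance at least $i\rho/k^2$ from its boundary. Choose a smooth cutoff $0\le\chi_Q\le1$, supported in $Q$ and equal to one on $Q^{(1)}$.

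Keep the cubes whose center $x_Q$ satisfies $\mathcal W_{f_{k-1}}(x_Q)\ne0$. For each of them, set
$$p_Q=f_{k-1}(x_Q),\qquad u=\bar J(0,x_Q),\qquad v=\partial_t\bar J(0,x_Q).$$
Write the component of $v$ orthogonal to $u$ as $\omega n$, with $\omega>0$ and $|n|=1$. Choose a symmetric matrix $H$ with
$$Hu=-\nabla\bar J(0,x_Q)^{\mathsf T}n,\qquad|H|\le3|\nabla\bar J(0,x_Q)|/|u|.$$
For $1\le j\le M$, define
$$\varphi_j(x)=\Big(n-\frac{j\tau\omega\,u}{|u|^2}\Big)\cdot(x-x_Q)+\tfrac12H(x-x_Q)\cdot(x-x_Q).$$

Let $\zeta$ be smooth and radial, supported in $\{1/2\le|\xi|\le2\}$, and equal to one near the unit sphere. Put
$$w_k=a\,\zeta(D/\lambda)\sum_Q\sum_{j=1}^M\chi_Q\cos(\lambda\varphi_j),\qquad f_k=f_{k-1}+w_k+\vartheta_kg.$$
We choose $\vartheta_k\in[0,\lambda_k^{-1}]$ so that
$$|\mathcal W_{f_k}|\ge\lambda_k^{-4}|\mathcal W_g|\quad\text{outside a set of measure at most }C/\lambda_k.\tag{3.5}$$
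This is possible by Fubini's theorem. Indeed, at almost every point, $\mathcal W_{f_k}/\mathcal W_g$ is a monic quadratic in $\vartheta_k$. Its modulus is below $\lambda_k^{-4}$ on a set of length at most $4\lambda_k^{-2}$.

Frequency localization and (A) give
$$\|\partial_t^m\nabla^iP_{w_k}\|_\infty+\lambda^{1-\alpha}\|\partial_t^m\nabla^iJ_{w_k}\|_\infty\le C_{m,i}\,a\lambda^{m\alpha+i}e^{-ct\lambda^\alpha}.\tag{3.6}$$
Hence $p_0=\lim f_k$ exists in $C^\beta$. For large $\lambda_0$, it is a positive density arbitrarily close to $f_0$. We have $p\ge\min p_0>0$, and (3.6) shows that $p$, $J$ and $\partial_tJ$ are Hölder continuous up to time zero. This proves assertion 1.

Also $\|\mathcal W_{p_0}-\mathcal W_{f_k}\|_\infty\le C\lambda_k^{-10}$. By (3.5) and the Borel–Cantelli lemma,
$$\mathcal W_{p_0}\ne0\quad\text{almost everywhere}.\tag{3.7}$$

**(Step 2.) The field during one stage.** Fix $\omega_0>0$. Call a cube *admissible* if $|\mathcal W_{f_{k-1}}(x_Q)|\ge\omega_0$. On such cubes, $|u|$, $\omega$ and $p_Q$ are bounded above and away from zero. From now on $k$ is large. Constants may depend on $\omega_0$ and the fixed parameters, but not on $k$ or $Q$.

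Let $Q$ be admissible and put $\mathcal R=[\sigma_{k+1},\sigma_k]\times Q^{(2)}$. By (3.6), the first space-time derivatives of $\bar P$ and $\bar J$ are $O(\epsilon^{-1})$. The second derivatives of $\bar J$ are $O(\epsilon^{-2})$. Thus $H=O(\epsilon^{-1})$ and $\nabla\varphi_j=n+O(\epsilon)$ on $Q$.

We claim that on $\mathcal R$, up to errors of $C^1$ norm $O(\lambda^{-1})$,
$$p=\bar P+a\,\mathrm{Re}\sum_jA_je^{i\lambda\varphi_j},\qquad J=\bar J+a\lambda^{\alpha-1}\mathrm{Re}\sum_j\tilde A_je^{i\lambda\varphi_j},\tag{3.8}$$
where both $A=A_j$ and $A=\tilde A_j$ satisfy
$$|A|+\lambda^{-\alpha}|\partial_tA|+\epsilon|\nabla A|\le Ce^{-ct\lambda^\alpha}.\tag{3.9}$$

The terms $\vartheta_ig$ with $i\ge k$ are within the stated error. So are the waves $w_i$ with $i>k$, by (3.6), since $t\lambda_i^\alpha\ge\lambda_i^\delta$ on $\mathcal R$.

For $w_k$, let $\kappa_t$ have Fourier transform $\zeta(\xi)e^{-t\psi(\lambda\xi)}$. Its Schwartz seminorms, and those of $\lambda^{-\alpha}\partial_t\kappa_t$, are $O(e^{-ct\lambda^\alpha})$. Since $\lambda\rho/k^2\ge\lambda^{1/2}$, we may remove the cutoff and the other cubes at a cost smaller than any power of $1/\lambda$. Convolution with the resulting quadratic phase gives
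$$A_j(t,x)=\int_{\mathbb R^d}\kappa_t(y)\exp\Big(-i\nabla\varphi_j(x)\cdot y+\frac{i\,Hy\cdot y}{2\lambda}\Big)\,dy.$$
This proves (3.9). The same computation with the multiplier (2.4) treats $\tilde A_j$. The formula also shows that
$$A_j=1+O(\epsilon)\qquad\text{for }t\le(M+1)\tau.\tag{3.10}$$

From (3.4), (3.8) and (3.9), we obtain on $\mathcal R$
$$p=p_Q+O(\epsilon),\quad J=u+O(\epsilon),\quad\partial_tJ=v+O(\epsilon),\quad|\partial_tp|+|\nabla J|\le C\epsilon/\sigma,\tag{3.11}$$
$$\nabla p=-a\lambda\,\mathrm{Im}\sum_jA_je^{i\lambda\varphi_j}\nabla\varphi_j+O(\epsilon^{-1}).\tag{3.12}$$

Finally, the function $\mathcal N_j=J\cdot\nabla\varphi_j$ satisfies
$$\mathcal N_j=\omega(t-j\tau)+O(\epsilon\tau),\qquad\partial_t\mathcal N_j=\omega+O(\epsilon),\qquad J\cdot\nabla\mathcal N_j=O(\epsilon).\tag{3.13}$$
To see this, consider $\bar J\cdot\nabla\varphi_j-\omega(t-j\tau)$. It vanishes at $(0,x_Q)$. By the choice of $H$, its space-time gradient there is $O(\tau/\epsilon)$, and its second derivatives are $O(\epsilon^{-2})$. On $\mathcal R$ it is therefore $O(\rho^2/\epsilon^2)$, with gradient $O(\rho/\epsilon^2)$.

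Since $J-\bar J=O(\lambda^{-1/2})=O(\epsilon\tau)$, the first estimate in (3.13) follows. The second follows from (3.11). For the third, differentiate (3.8) in the direction $J$. The oscillating factors contribute at most
$$Ca\lambda^\alpha\max_j|\mathcal N_j|\le Ca\lambda^\alpha\sigma=Ca/\epsilon=O(\epsilon),$$
and all remaining terms are $O(\epsilon)$ by the bounds above.

**(Step 3.) Resonances.** A *crossing* is a solution $z(s)$, $s_0\le s\le s_*$, of (2.7) that stays in $\mathcal R$ and satisfies $t(s_0)\le4\sigma_{k+1}$ and $t(s_*)=\sigma_k$. Along a crossing put $\theta_j(s)=\lambda\varphi_j(x(s))$. By (3.13),
$$\theta_j'=\lambda\mathcal N_j,\qquad\theta_j''=\lambda\big(\omega p_Q+O(\epsilon)\big).\tag{3.14}$$
Thus $\theta_j$ has a unique critical point $s_j$, and
$$s_j-s_{j-1}=\frac{\tau}{p_Q}\big(1+O(\epsilon)\big),\qquad1\le j\le M.$$

Define $\Theta_j=\theta_j(s_j)+\pi/4$ and
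$$B_j=-a\lambda\,\mathrm{Im}\int_{s_0}^{s_*}A_je^{i\theta_j}\nabla\varphi_j\,ds.$$
By (3.9), the amplitude $A_j\nabla\varphi_j$ is bounded and has bounded total variation along the crossing. Van der Corput's first and second derivative tests [23, Chapter VIII] therefore bound the oscillatory integral over any subinterval at distance $r$ from $s_j$ by
$$C\min\{\lambda^{-1/2},(\lambda r)^{-1}\}.\tag{3.15}$$

On $|s-s_j|\le\epsilon^{-1/4}\lambda^{-1/2}$, the amplitude is $n+O(\epsilon)$ by (3.10), and
$$\theta_j(s)=\theta_j(s_j)+\tfrac12\lambda\omega p_Q(s-s_j)^2+O(\epsilon^{1/2}).$$
Evaluating the Fresnel integral, and using (3.15) outside this interval, gives
$$B_j=-\mu\sqrt{\frac{2\pi}{\omega p_Q}}\,\big(n\sin\Theta_j+O(\epsilon^{1/4})\big).\tag{3.16}$$

**(Step 4.) Amplification of a delay.** A variation $(h,y)$ of $(t,x)$ solves
$$h'=(\partial_tp)h+\nabla p\cdot y,\qquad y'=(\partial_tJ)h+(\nabla J)y.$$
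Put $\Gamma=-\mu\tau\sqrt{2\pi\omega/p_Q^3}$. This number depends only on the cube, and $|\Gamma|\ge c\epsilon^{-9}$.

**Lemma 3.5.** *Suppose that a crossing satisfies $|\sin\Theta_j|\ge k^{-2}/2$ for all $j$. Suppose also that $h(s_0)\ne0$ and $|y(s_0)|\le\epsilon\tau|h(s_0)|$. Then there are numbers $\eta_0=h(s_0),\eta_1,\dots,\eta_M$ such that*
$$\eta_j=\Gamma\sin\Theta_j\,\eta_{j-1}\big(1+O(k^{-2})\big),\qquad|y(s_j)|\le C\tau|\eta_{j-1}|,$$
$$h(s_*)=\eta_M\big(1+O(k^{-2})\big),\qquad|y(s_*)|\le C\sigma|h(s_*)|.$$

*Proof.* Let $r(s)=\min_{1\le j\le M}|s-s_j|$ and
$$U(s)=\int_{s_0}^s\nabla p(z(s'))\,ds'-\sum_{j\ge1:\ s_j\le s}B_j.$$
By (3.12) and (3.15),
$$|U|\le Ca\min\{\lambda^{1/2},1/r\}+1,\qquad U(s_0)=0,\qquad|U(s_*)|\le1.$$
With $e=|U|+|\partial_tp|+|\nabla J|$, it follows that
$$\int_{s_0}^{s_*}e\,ds\le C\epsilon,\qquad|U|\le C\min\{\mu,1/r\}.\tag{3.17}$$

Set $\eta=h-U\cdot y$, and let $\eta_j=\eta(s_j+)$. At $s_j$, the function $\eta$ jumps by $B_j\cdot y(s_j)$. Between the resonances the term $\nabla p\cdot y$ cancels, so $\eta'=(\partial_tp)h-U\cdot y'$. Hence
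$$|y'-v\eta|\le C\epsilon|\eta|+Ce|y|,\qquad|\eta'|\le Ce\big(|\eta|+|U||y|\big).\tag{3.18}$$

*Approaching a resonance.* Let $\bar s=s_0$ if $j=1$, and let $\bar s=(s_{j-1}+s_j)/2$ otherwise. Suppose that $|y(\bar s)|\le C\tau|\eta(\bar s)|$. Put $\bar y=\sup_{[\bar s,s_j]}|y|$. For $\bar s\le s<s_j$, Gronwall's inequality gives
$$|\eta(s)-\eta(\bar s)|\le C\epsilon|\eta(\bar s)|+C\bar y\int_{\bar s}^se|U|.$$
On this interval $(s_j-s)|U(s)|\le C$. Integrating once more therefore gives
$$\int_{\bar s}^{s_j}|\eta-\eta(\bar s)|\,ds\le C\epsilon\big(\tau|\eta(\bar s)|+\bar y\big).$$
The first inequality in (3.18) now gives $\bar y\le C\tau|\eta(\bar s)|$. Consequently,
$$y(s_j)=y(\bar s)+\eta(\bar s)\big((s_j-\bar s)v+O(\epsilon\tau)\big),\qquad|\eta(s_j-)|\le C\epsilon\mu\tau|\eta(\bar s)|.\tag{3.19}$$

*Leaving a resonance.* Consider the interval from $s_j$ to the next midpoint, or to $s_*$ if $j=M$. Suppose that $|y(s_j)|\le Ck^2|\eta_j|/\mu$. Let $\bar\eta$ be the supremum of $|\eta|$ on this interval. By (3.18) and (3.17),
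$$|y(s)|\le C\big(|y(s_j)|+(s-s_j)\bar\eta\big),\qquad|U||y|\le C\big(k^2|\eta_j|+\bar\eta\big).$$
Substituting these bounds into (3.18), and using $1/\mu\le\epsilon\tau$, gives
$$\eta(s)=\eta_j\big(1+O(k^2\epsilon)\big),\qquad y(s)=\eta_j\Big((s-s_j)v+O\big(k^2\epsilon(\tau+s-s_j)\big)\Big).\tag{3.20}$$

*Induction.* The hypothesis for approaching $s_j$ follows from the initial condition when $j=1$, and from (3.20) otherwise. In both cases (3.19) yields
$$y(s_j)=\frac{\tau}{p_Q}\,\eta_{j-1}\big(v+O(k^2\epsilon)\big).$$
Use $\eta_j=\eta(s_j-)+B_j\cdot y(s_j)$, together with (3.16) and $n\cdot v=\omega$. This gives
$$\eta_j=\Gamma\eta_{j-1}\big(\sin\Theta_j+O(\epsilon^{1/4})\big).$$
The lower bound on $|\sin\Theta_j|$ gives the stated recursion. It also gives $|y(s_j)|\le Ck^2|\eta_j|/\mu$, which is the hypothesis for leaving $s_j$. The estimates at $s_*$ follow from (3.20) and $h=\eta+U\cdot y$. ∎

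**(Step 5.) Almost every trajectory is amplified.** The velocity is bounded, and $\sigma_k\ll\rho_k/k^2$. So if $X_0\in Q^{(3)}$ and $Q$ is admissible, the canonical trajectory is a crossing during stage $k$.

Suppose that $|\sin\Theta_j|<k^{-2}$. By (3.14), for $|s-s_j|\le\lambda^{-1/2}/k$ the trajectory lies in
$$\mathcal S=\Big\{(t,x)\in\mathcal R:\ |\mathcal N_j|\le C\lambda^{-1/2}/k,\ \ |\sin(\lambda\varphi_j+\pi/4)|\le Ck^{-2}\Big\}.$$
Since $n\cdot\nabla\varphi_j=1+O(\epsilon)$ and $\lambda\rho\ge1$, the second condition restricts $x$ to a set of measure at most $Ck^{-2}|Q|$. Since $\partial_t\mathcal N_j\ge\omega/2$, the first restricts $t$ to a set of length at most $C\lambda^{-1/2}/k$. Applying (2.8) to $1_{\mathcal S}$ gives
$$\mathbb P\big(X_0\in Q^{(3)},\ |\sin\Theta_j|<k^{-2}\big)\le Ck^{-2}|Q|.$$
Also $\mathbb P(X_0\notin\bigcup_QQ^{(3)})\le Ck^{-2}$, where the union is over all cubes of the partition.

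Let $\mathcal G_m$ be the event that $|\mathcal W_{p_0}(X_0)|\ge2\omega_0$ and that, for every $k\ge m$:

- $X_0\in Q_k^{(3)}$ for an admissible cube $Q_k$ of stage $k$;
- $|\sin\Theta_{k,j}|\ge k^{-2}$ for $1\le j\le M$.

Admissibility is automatic for large $k$, because $\mathcal W_{f_k}$ converges uniformly to the continuous function $\mathcal W_{p_0}$. By the Borel–Cantelli lemma, up to a null set,
$$\bigcup_m\mathcal G_m=\{|\mathcal W_{p_0}(X_0)|\ge2\omega_0\}.\tag{3.21}$$

**(Step 6.) Bounded distortion.** Fix $m$ large. Let $N>m$ and $\varsigma=\sigma_{N+1}$. Take a point $(t_0,x)$, with $t_0\in[2\varsigma,3\varsigma]$, on a trajectory in $\mathcal G_m$. We keep $x$ fixed, vary the starting time $t\in[\varsigma,4\varsigma]$, and study
$$\pi(t,x)=\Phi_{t,\sigma_m}(x).$$
By the bound on the velocity, all these trajectories cross the same cubes $Q_N,\dots,Q_m$. Their variation with respect to $t$ starts from $(h,y)=(1,0)$.

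Let $\Lambda$ be the product of $|\Gamma_k\sin\Theta_{k,j}(t_0)|$ over all $m\le k\le N$ and $1\le j\le M$. Let $\Lambda_{k,j}$ be the product over the resonances that occur before $(k,j)$. Each factor at stage $k$ is at least $\epsilon_k^{-1}$. A full stage therefore contributes at least $\epsilon_k^{-M}=\lambda_{k+1}$. Hence
$$\Lambda\ge\lambda_{N+1},\qquad\lambda_k\Lambda_{k,j}\le\lambda_m\Lambda.\tag{3.22}$$
In particular, the interval $\mathcal I=\{t:|t-t_0|\le(\lambda_m\Lambda)^{-1}\}$ lies in $[\varsigma,4\varsigma]$.

Consider the largest subinterval of $\mathcal I$ around $t_0$ on which
$$|\Theta_{k,j}(t)-\Theta_{k,j}(t_0)|\le k^{-4}\qquad\text{for all }k,j.$$
There each sine changes by a factor $1+O(k^{-2})$. Lemma 3.5 applies to the successive stages, because $C\sigma_k\le\epsilon_{k-1}\tau_{k-1}$. The relative errors are summable in $k$. If $m$ is large, then, uniformly in $N$, we have $|\eta_{k,j-1}|\le2\Lambda_{k,j}$, and the final delay satisfies $|h|\ge\Lambda/2$.

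The critical points $s_j$ depend smoothly on $t$ by (3.14). Since $\theta_j'(s_j)=0$, (3.22) gives
$$|\partial_t\Theta_{k,j}|=\lambda_k|\nabla\varphi_j\cdot y(s_j)|\le C\lambda_k\tau_k\Lambda_{k,j}\le C\tau_k\lambda_m\Lambda.$$
Each phase thus changes by at most $C\tau_k<k^{-4}/2$. By continuity, the subinterval is all of $\mathcal I$.

At the arrival time $\sigma_m$, with $u$ and $p_Q$ taken from $Q_m$,
$$\partial_t\pi=y-hJ/p=-h\big(u/p_Q+O(\epsilon_m)\big).$$
So $u\cdot\pi$ is monotone on $\mathcal I$, with derivative at least $c\Lambda$ in modulus. For every $y_*\in\mathbb T^d$ and every small $r>0$, it follows that
$$\big|\{t\in\mathcal I:\mathrm{dist}(\pi(t,x),y_*)\le r\}\big|\le Cr/\Lambda\le C\lambda_mr\,|\mathcal I|.\tag{3.23}$$

**(Step 7.) Absence of atoms.** For fixed $x$, consider all times $t_0$ allowed in Step 6. By Vitali's lemma, they are covered by intervals $\mathcal I$ whose concentric fifths are disjoint. These intervals have total length at most $15\varsigma$.

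Let $F:\mathbb T^d\to\mathbb T^d$ be Borel. Apply (3.23) with $y_*=F(x)$, sum over the intervals, and integrate in $x$. Since $p$ is bounded,
$$\frac1\varsigma\int_{2\varsigma}^{3\varsigma}\mathbb P\big(\mathcal G_m,\ \mathrm{dist}(X_{\sigma_m},F(X_t))\le r\big)\,dt\le C\lambda_mr.$$
If $F$ is constant on the cubes of a grid, then almost surely $F(X_t)=F(X_0)$ for small $t$. Letting $N\to\infty$ gives
$$\mathbb P\big(\mathcal G_m,\ \mathrm{dist}(X_{\sigma_m},F(X_0))<r\big)\le C\lambda_mr.$$
Every Borel map is an almost everywhere limit of such maps, so Fatou's lemma extends this bound to all Borel $F$.

Let $r\downarrow0$. Since $X_t$ and $X_{\sigma_m}$ are related by a diffeomorphism, $\mathbb P(\mathcal G_m,\ X_t=F(X_0))=0$ for every $t>0$ and every Borel $F$. Now let $m\to\infty$ and then $\omega_0\downarrow0$. By (3.21) and (3.7),
$$\mathbb P\big(X_t=F(X_0)\big)=0\qquad\text{for every Borel }F.\tag{3.24}$$
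If the conditional law had atoms with positive probability, a measurable selection of an atom would contradict (3.24). This proves assertion 2.

Finally, $\Phi_{t,0}=\lim_{s\downarrow0}\Phi_{t,s}$ exists everywhere, because $V$ is bounded. Let $F(x)$ be the position at time $t$ of a selected solution starting at $x$. Then $\Phi_{t,0}(F(x))=x$, so $F_\#p_0$ is concentrated on
$$\{y:F(\Phi_{t,0}(y))=y\}.$$
By (3.24) and the positivity of $p_t$, this set is Lebesgue null. This proves assertion 3. ∎

## 4. Examples

**Example 1 (Stable noise).** For $\psi(\xi)=|\xi|^\alpha$ with $0<\alpha<2$, assumption (A) holds and $-J[p]/p$ is the fractional score of [24]. The Cauchy flow ($\alpha=1$) is deterministic for every initial density. So is the flow for $1/2<\alpha<1$, although that noise has finite variation. For $\alpha<1/2$ and $b=0$, there are Hölder densities uniformly close to equilibrium whose backward sampler is not injective on any set of positive measure.

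**Example 2 (Light tails and vanishing diffusion).** The relativistic stable exponent $\psi(\xi)=(1+|\xi|^2)^{\alpha/2}-1$ satisfies (A), and its large jumps have exponential tails. The failure in Theorem 3.2 is therefore not caused by heavy tails.

Take $\alpha<1/2$ and a density from that theorem. Add a Brownian component with $\Sigma=\varepsilon\,\mathrm{Id}$. Assumption (B) now holds, so there is a transport map for every $\varepsilon>0$. The velocities converge uniformly to $V$ away from $t=0$, and they are bounded by $C(1+\sqrt{\varepsilon/t})$. These maps are therefore consistent as $\varepsilon\downarrow0$. By Corollary 3.3, their endpoint couplings converge in law to that of the random canonical process, while the maps have no limit in measure.

**Example 3 (Smoother data below the threshold).** Let (A) hold with $\alpha<1/2$ and $b=0$. Suppose that $p_0\in C^\beta$ with $1-2\alpha<\beta<1$. Summing the multiplier bounds over dyadic frequencies gives
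$$\|\nabla p_t\|_\infty\le Ct^{(\beta-1)/\alpha}=o(t^{-2}),\qquad\|\partial_tp\|_\infty+\|\nabla J\|_\infty=o(t^{-1}),\qquad\|\partial_tJ\|_\infty\le C.$$
Proposition 3.4 applies with $\kappa=2$, so the flow is deterministic.

## 5. Conclusions

For isotropic stable noise without drift on $\mathbb T^d$, $d\ge2$, the Lévy score defines a deterministic transport of every finite-entropy density exactly when $\alpha\ge1/2$. In that range the result extends to smooth drift and interaction, and every consistent particle approximation converges to the transport map. Below the threshold, even the exact score can leave randomness in the trajectories, and deterministic approximations can then converge only in law.

Three questions remain open here: whether finite entropy is needed at $\alpha=1/2$, what happens for Hölder exponents between $1/2-\alpha$ and $1-2\alpha$, and where the threshold lies for anisotropic pure jump noise.
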